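# Ranking a permuted isotonic matrix at the optimal rate without spectral methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to order the rows of a partially observed noisy matrix whose columns become nondecreasing after an unknown permutation of the rows. Pilliat, Carpentier and Verzelen proved that the minimax rate of this problem is attained in polynomial time, up to logarithmic factors. We give a short and elementary proof of their theorem, based on a simpler estimator. The spectral step is replaced by a threshold on the covariance between each column and the row sums. The upper bound then needs no probabilistic tool beyond a scalar Chernoff bound, even with missing data. The estimator runs in nearly linear time, and its guarantee has a smaller logarithmic factor.

## 1. Introduction

In crowdsourcing, one often wants to rank $n$ experts from their answers to $d$ questions. Their abilities form a matrix $M\in[0,1]^{n\times d}$, whose entry $M_{ik}$ is the success probability of expert $i$ on question $k$. Tournaments fit the same description, with opponents in the role of questions.

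A series of works [3, 5, 6, 8, 9, 10] treats such problems under shape constraints in place of parametric assumptions. The isotonic model only asks that, of any two experts, one be at least as good as the other on every question. Pilliat, Carpentier and Verzelen [9] showed that ranking in this model has no statistical-computational gap. Our purpose is to prove this result by a much shorter argument.

### 1.1. Problem formulation

Let $n\ge2$ and $d\ge1$. Denote by $\mathbb C_{\rm iso}$ the set of matrices in $[0,1]^{n\times d}$ with nondecreasing columns. For a permutation $\pi$ of $[n]$, put $(M_{\pi^{-1}})_{ik}=M_{\pi^{-1}(i),k}$. We assume that $M_{\pi^{*-1}}\in\mathbb C_{\rm iso}$ for an unknown permutation $\pi^*$.

The sampling scheme is that of [9]. Given a sampling effort $\lambda>0$, we observe $N\sim\mathrm{Poisson}(\lambda nd)$ independent pairs $(x_t,y_t)$, where $x_t$ is uniform on $[n]\times[d]$ and
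$$y_t=M_{x_t}+\varepsilon_t .$$
The law of $\varepsilon_t$ may depend on $x_t$. It is centered and 1-subGaussian, meaning that $\mathbb E[e^{u\varepsilon_t}\mid x_t]\le e^{u^2/2}$ for all real $u$. Bernoulli responses are a special case.

The loss of an estimator $\hat\pi$ is $\|M_{\hat\pi^{-1}}-M_{\pi^{*-1}}\|_F^2$. We write $\mathcal R^*_{\rm perm}(n,d,\lambda)$ for the minimax expected loss over this model.

### 1.2. Past results on the isotonic model and our contributions

With full observations, Flammarion, Mao and Rigollet [3] showed that least squares reconstructs $M$ at the rate $n^{1/3}d+n$. Their efficient estimator has an additional error of order $n\sqrt d$. This gap was closed in [9], where the optimal rate for estimating the permutation is shown to be
$$\rho_{\rm perm}(n,d,\lambda)=\Big(\frac{n^{2/3}\sqrt d}{\lambda^{5/6}}\wedge n\sqrt{\frac d\lambda}\Big)+\frac n\lambda
=n\sqrt{\frac d\lambda}\,\Big(1\wedge(n\lambda)^{-1/3}\Big)+\frac n\lambda . \tag{1}$$

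The main theorem of [9], Theorem 2.2 there, attains this rate with a procedure called iterative soft ranking (ISR). Its proof follows a weighted comparison graph at many thresholds and controls overlapping neighborhoods in that graph. It also analyzes a corrected and truncated principal component through a new concentration inequality for sparse Wishart-type matrices. The survey [1] relies on the same procedure, and we know of no other proof.

We establish the same guarantee for a different estimator, CovSort. We do not analyze the output of ISR itself. Our argument uses no comparison graph, no eigenvector and no random matrix theory, and it treats all values of $\lambda$ at once. For completeness, we also prove the matching lower bound. Neither proof invokes a result of [8] or [9].

### 1.3. Implications for other models and connection to the literature

The isotonic model contains the bi-isotonic and the strongly stochastically transitive models. For those models with $n=d$ and full observations, the optimal rate is $n$, whereas sorting by row sums gives $n^{3/2}$ [10]. Mao, Pananjady and Wainwright [6] reached $n^{5/4}$ in polynomial time. Liu and Moitra [5] reached $n^{7/6+o(1)}$ with $n^{o(1)}$ observations per entry.

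In [9], the rate $n^{7/6}\lambda^{-5/6}$ for these models and the optimal reconstruction rate for the isotonic model are deduced from the main theorem. These deductions only use the risk bound of the ranking, so CovSort may replace ISR in both.

### 1.4. Overview of our techniques

As in [5, 8], we sort recursively. A group of experts is split into those certified to be below its median, those certified to be above it, and an undecided remainder. Certificates come from row sums with nonnegative weights. The task is to choose weights that force the undecided experts to be nearly identical.

For each question, the neighboring groups bound the variation inside the current group. A single weighted sum takes care of all the questions for which this bound is small.

For the set $Q$ of remaining questions, we use that nondecreasing columns are nonnegatively correlated. Restrict attention to the experts whose total score on $Q$ is close to the median score. Let $c_k\ge0$ be the covariance of question $k$ with this score. Two facts drive the proof.

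- The $c_k$ add up to the variance of the score, which is small. Hence at most half of them are large.
- The questions with small $c_k$ have a small *total* variance, however many they are (Proposition 4.1).

We may therefore discard half of $Q$ at little cost. After logarithmically many repetitions, no question is left.

### 1.5. Notation

The letters $c,C$ denote positive numerical constants. For a vector or a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\langle\cdot,\cdot\rangle$ is the entrywise scalar product. We write $e_k$ for a coordinate vector, $\mathbf 1_Q$ for the indicator of $Q$, and $A_i$ for row $i$ of $A$. Vectors indexed by a subset are extended by zeros when needed. The median of $m$ numbers is the $\lceil m/2\rceil$-th smallest.

The submatrix of $A$ on $P\times Q$ is $A(P,Q)$, and $\overline A(P,Q)$ is obtained from it by replacing each row by the average row. Set
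$$\mathrm{SN}(P,Q)=\|M(P,Q)-\overline M(P,Q)\|_F^2=\min_{x\in\mathbb R^Q}\sum_{i\in P}\sum_{k\in Q}(M_{ik}-x_k)^2 .$$
This square norm is nondecreasing in $P$ and additive over disjoint sets $Q$.

## 2. Results

### 2.1. Minimax lower bound for permutation estimation

We first recall the benchmark, which is Theorem 2.1 of [9]. Its proof in Appendix D is independent of the rest of the paper.

**Theorem 2.1.** *For all $n\ge2$, $d\ge1$ and $\lambda\in[1/d,8n^2]$, we have $\mathcal R^*_{\rm perm}(n,d,\lambda)\ge c\,\rho_{\rm perm}(n,d,\lambda)$.*

### 2.2. Optimal permutation estimation

The procedure CovSort is defined in Section 3. Besides the data, it takes $\lambda$ and a probability $\delta$ as inputs.

**Theorem 2.2.** *Let $n\ge2$, $d\ge1$, $\lambda>0$ and $\delta\in(0,1)$. Whenever $M_{\pi^{*-1}}\in\mathbb C_{\rm iso}$, the output $\hat\pi$ of CovSort satisfies, with probability at least $1-\delta$,*
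$$\|M_{\hat\pi^{-1}}-M_{\pi^{*-1}}\|_F^2\le C\log^4(n)\log^2(2d)\log\Big(\frac{nd}\delta\Big)\,\rho_{\rm perm}(n,d,\lambda).$$
*It is computed in $O(N+nd\log(n)\log(2d))$ arithmetic operations.*

Theorem 2.2 of [9] gives, for $\lambda\in[1/d,8n^2]$, the bound $CT\bar\gamma^6\rho_{\rm perm}$ with probability $1-10T\delta$. Its tuning parameters satisfy $T\ge4\bar\gamma^6$ and $\bar\gamma\ge10^4\log(100nd/\delta)$. For every admissible choice of them, our statement implies that bound, and the power of the logarithm drops from twelve to seven.

The loss never exceeds $nd$, and $\rho_{\rm perm}\ge1/(8n)$ when $\lambda\le8n^2$. In that range, the choice $\delta=(nd)^{-2}$ therefore gives
$$\mathbb E\|M_{\hat\pi^{-1}}-M_{\pi^{*-1}}\|_F^2\le C\log^7(nd)\,\rho_{\rm perm}(n,d,\lambda).$$

## 3. Description of the CovSort procedure

### 3.1. Subsampling

Set
$$S=\lceil\log_2n\rceil,\quad J=\lfloor\log_2d\rfloor+1,\quad K=S(3J+2),\quad \lambda_0=\frac\lambda K,\quad \sigma^2=\frac{12}{\lambda_0}\log\frac{2K^2nd}{\delta}.$$
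Assign each observation independently and uniformly to one of $K$ batches. For each batch, form the matrix
$$Y_{ik}=\frac1{\lambda_0}\sum_{t\text{ in the batch}}y_t\,\mathbf 1\{x_t=(i,k)\}.$$
By Poisson thinning, all entries of these $K$ matrices are independent, and $\mathbb EY=M$.

The procedure has $S$ stages. Each stage receives $3J+2$ batches, which are assigned in advance to its successive operations. A *fresh* batch is the one assigned to the current operation. The groups treated in a given stage run in parallel and share these batches.

### 3.2. The ordered list and the estimator $\hat\pi$

We maintain a list of groups that partition $[n]$. Each group is either active or frozen.

> **Algorithm 1: CovSort.**
>
> Start with the single active group $[n]$. For $p=2^S,2^{S-1},\dots,2$, run the following stage.
>
> 1. Let $P_1,\dots,P_B$ be the active groups with size in $(p/2,p]$, in the order of the list.
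> 2. With a fresh batch, compute the widths $\eta_b\in[0,1]^d$ by (2), for $b\in[B]$.
> 3. Replace each $P_b$ by the three groups $(O,U,I)=\mathrm{Trisect}(P_b,p,\eta_b)$, in this order. Freeze $U$, and keep $O$ and $I$ active.
>
> Read the final list from left to right, in any order within each group. Let $\hat\pi(i)$ be the position of $i$.

Note that $pB\le2n$ at each stage.

### 3.3. Widths

The width $\eta_{bk}$ is an upper confidence bound on the variation of column $k$ inside $P_b$. For $b\in[B]$, let $\hat\mu_{bk}$ be the average of $Y_{ik}$ over $i\in P_b$. Put $\hat\mu_{bk}=0$ for $b\le0$ and $\hat\mu_{bk}=1$ for $b>B$. Let $\mathcal D_p=\{1,2,4,\dots\}\cap[\sigma^2/p,64n]$, and define
$$\widehat\Delta_{bk}(m)=\frac1m\sum_{j=1}^m(\hat\mu_{b+j,k}-\hat\mu_{b-j,k}),\qquad
\eta_{bk}=\Big[\min_{m\in\mathcal D_p}\Big(\widehat\Delta_{bk}(m)+\frac{2\sigma}{\sqrt{mp}}\Big)\Big]_0^1 . \tag{2}$$
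Here $[\cdot]_0^1$ is the projection onto $[0,1]$, and $\min\emptyset=+\infty$.

### 3.4. Description of the trisection

For $v\in[0,1]^d$, put
$$r(v)=\sigma\|v\|_2\vee\sigma^2 .$$
The trisection of a group $P$ updates three subsets $O,I,V$ of $P$. To *test* a direction $v$ on a batch $Y$, compute for every $i\in P$
$$z_i=\frac{\langle Y_i,v\rangle-\operatorname{median}_{j\in P}\langle Y_j,v\rangle}{2r(v)} .$$
Then add $i$ to $O$ if $z_i<-1$, add $i$ to $I$ if $z_i>1$, and remove $i$ from $V$ if $|z_i|>3$. The median is always taken over the whole of $P$.

> **Algorithm 2: Trisect$(P,p,\eta)$.**
>
> 1. Set $O=I=\emptyset$, $V=P$, and
> $$w_k=\eta_k\wedge\frac\sigma{\sqrt p}\quad(k\in[d]),\qquad Q=\Big\{k:\eta_k>\frac\sigma{\sqrt p}\Big\},\qquad \tau=128\,p\,r(w).$$
> 2. Test $w,e_1,\dots,e_d$ on one fresh batch.
> 3. While $|Q|>\sigma^2$, and at most $J$ times, run the following round.
>    - (a) Test $\mathbf 1_Q$ on a fresh batch.
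>    - (b) With a fresh batch $Y'$, compute the centered scores $\hat s=(Y'(V,Q)-\overline{Y'}(V,Q))\mathbf 1_Q\in\mathbb R^V$.
>    - (c) With a fresh batch $Y''$, compute $\hat c_k=\sum_{i\in V}\hat s_iY''_{ik}$. Replace $Q$ by $\{k\in Q:\hat c_k>2\tau\}$.
> 4. Return $(O\setminus I,\ U,\ I)$, where $U=P\setminus(O\cup I)$.

### 3.5. Toy example illustrating Algorithm 2

Suppose that $V$ has $p$ experts. Half of them exceed the others by $h$ on a set $Q^*\subset Q$, and all agree elsewhere. Then $\mathrm{SN}(V,Q)=p|Q^*|h^2/4$. The expectation of $\hat c_k$ equals this same number for $k\in Q^*$, and is zero otherwise.

Thus each informative column displays the signal of the whole submatrix. Appendix C bounds the error of $\hat c_k$ by a multiple of $\sigma^2\sqrt{p|Q|}$. Up to logarithms, this is also the signal strength that the spectral step of [9] requires when $|Q|\ge p$.

### 3.6. Comments on the procedure and relation to the literature

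Recursive trisection around a median comes from [5, 8]. The use of two thresholds and of neighboring groups in the sorting tree appears in [8]. Graf, Carpentier and Verzelen [4] combine such a tree with envelopes to estimate level sets of bi-isotonic matrices.

Our widths adapt the dimension reduction of [9], and the minimum over window sizes is familiar from confidence bands for monotone functions [2]. We use the widths directly as weights, which avoids a loop over heights. Comparisons on single columns already occur in [3].

The main new ingredient is the loop in Step 3 with its halving argument. The statistic itself is classical. Nonnegative covariances between items, and item selection based on their sums, underlie Mokken scale analysis in psychometrics [7, 11]. One may also view $\hat c$ as one step of the power method started from the constant vector.

Unlike ISR, which selects its final threshold from the data, CovSort uses explicit thresholds. We have not optimized their constants.

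## 4. An inequality for isotonic matrices

The following deterministic fact justifies discarding the questions with a small covariance.

**Proposition 4.1.** *Let $A$ be a real matrix with at most $2^S$ rows, where $S\ge1$ is an integer. Assume that each column $a_k$ is nondecreasing and sums to zero. Then $\langle a_k,a_l\rangle\ge0$ for all $k,l$, and*
$$\|A\|_F^2\le2S\,\max_k\sum_l\langle a_k,a_l\rangle .$$

The proof, in Appendix E, passes through the inequality $\|A\|_F^2\le2S\|A\|_{\rm op}^2$. This is a variant of Lemma E.4 of [8], for which we give a direct argument.

## Appendix A. Proof of Theorem 2.2

### A.1. Notation and signal-noise decomposition

We relabel the experts so that $\pi^*=\mathrm{id}$. This is harmless because the proof allows any order within the final groups.

Write each batch as $Y=M+E$, and likewise $Y'=M+E'$ and $Y''=M+E''$. Define $\mu_{bk}$ and $\Delta_{bk}(m)$ as in Section 3.3, with $M$ in place of $Y$. In a round of Algorithm 2, let $(a_k)_{k\in Q}$ be the columns of $M(V,Q)-\overline M(V,Q)$, for the sets $V,Q$ used in Step 3(b).

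**Lemma A.1.** *For any batch and any fixed $W\in\mathbb R^{n\times d}$, with probability at least $1-\delta/(K^2nd)$,*
$$|\langle E,W\rangle|\le\sigma\|W\|_F\vee\sigma^2\|W\|_\infty . \tag{3}$$

Let $\xi$ be the event that (3) holds, throughout the procedure, for the following matrices $W$.

| Use of the batch | Matrices $W$ |
|---|---|
| Widths | the coefficient matrices of the linear forms $\widehat\Delta_{bk}(m)-\Delta_{bk}(m)$ in $E$, for $b\in[B]$, $k\in[d]$, $m\in\mathcal D_p$ |
| Tests | $e_iv^T$ for $i\in P$ and each tested $v$ |
| Step 3(b) | $e_i\mathbf 1_Q^T$ for $i\in V$, and $a_k\mathbf 1_Q^T$ for $k\in Q$ |
| Step 3(c) | $\hat s\,e_k^T$ for $k\in Q$ |

For each batch, these matrices are determined by $M$ and the earlier batches. Counting all groups, there are at most $Knd$ of them, since $B\le n/2$, $|\mathcal D_p|\le S+7$ and $K\ge5S$. Apply Lemma A.1 conditionally on the earlier batches and take a union bound. This gives $\mathbb P(\xi)\ge1-\delta$. The rest of the argument is deterministic.

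### A.2. General properties of the procedure

Consider a call of Algorithm 2 on a group $P$. Let $i^*$ be the median element of $P$, and set
$$H=\{i\in P:\ |\langle M_i-M_{i^*},v\rangle|\le4r(v)\ \text{ for every $v$ tested during the call}\}.$$

**Lemma A.2.** *On $\xi$, every call has the following properties.*

1. *All elements of $O$ are smaller than $i^*$, and all elements of $I$ are larger than $i^*$.*
2. *The set $H$ is an interval of $P$, and $i^*\in U\subset H$.*
3. *At all times $H\subset V$. Moreover, $|\langle M_i-M_{i^*},v\rangle|\le8r(v)$ for every $i\in V$ and every $v$ already tested.*

By the first property, $O$ and $I$ have at most $|P|/2$ elements each. By induction, at the start of stage $p$ the active groups have size at most $p$, and they are listed in their true order. In particular,
$$P_1<P_2<\dots<P_B \tag{4}$$
elementwise. After the last stage, each active group has at most one element.

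Write $w_b$ and $H_b$ for the vector $w$ and the set $H$ associated with $P_b$. The next lemma states that the widths are valid, and small on average.

**Lemma A.3.** *On $\xi$, at every stage, $|M_{ik}-M_{jk}|\le\eta_{bk}$ for all $b\in[B]$, $i,j\in P_b$ and $k\in[d]$. Moreover,*
$$\sum_{b=1}^Bp\,r(w_b)\le46\,\rho_{\rm perm}(n,d,\sigma^{-2}).$$

The central step bounds the square norm of $H$.

**Proposition A.4.** *On $\xi$, every call of Algorithm 2 satisfies $\mathrm{SN}(H,[d])\le773\,SJ\,p\,r(w)$.*

### A.3. Conclusion

Work on $\xi$. For $j=0,\dots,S$, let $M^{[j]}$ be the matrix whose rows follow the list after $j$ stages. Here we arrange each active group in its true order, and each frozen group in the order given by $\hat\pi$. Then $M^{[0]}=M$ and $M^{[S]}=M_{\hat\pi^{-1}}$.

Consider the replacement of a group $P$ by $(O,U,I)$. By Lemma A.2, the elements of $P$ below $H$ belong to $O$. They are the smallest elements of both $P$ and $O$, so they keep their positions. Symmetrically, the elements above $H$ keep theirs. Hence the replacement only permutes the rows in $H$.

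Permuting these rows leaves $\overline M(H,[d])$ unchanged. By the triangle inequality, it moves the matrix by at most $4\,\mathrm{SN}(H,[d])$ in squared Frobenius norm. Different groups occupy disjoint positions, so Proposition A.4 and Lemma A.3 give
$$\|M^{[j]}-M^{[j-1]}\|_F^2\le4\sum_{b}\mathrm{SN}(H_b,[d])\le C\,SJ\,\rho_{\rm perm}(n,d,\sigma^{-2}).$$

By (1), the function $\lambda\mapsto\lambda\rho_{\rm perm}(n,d,\lambda)$ is nondecreasing, and we have $\sigma^{-2}\le\lambda$. The triangle inequality over the $S$ stages therefore yields
$$\|M_{\hat\pi^{-1}}-M\|_F^2\le C\,S^3J\,\lambda\sigma^2\,\rho_{\rm perm}(n,d,\lambda).$$
Since $\lambda\sigma^2\le C\,SJ\log(nd/\delta)$, this is the announced bound.

It remains to count operations. Forming the batches costs $O(N+Knd)$. Medians can be found in linear time, so Algorithm 2 costs $O(nd)$ per batch over all groups. With cumulative sums, the widths of a stage cost $O(nd+BdS)$. As $B\le2n/p$, the total is $O(N+Knd)$. ∎

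## Appendix B. Proofs of the lemmas of Appendix A

**Proof of Lemma A.1.** The variable $\lambda_0Y_{ik}$ is the sum of a $\mathrm{Poisson}(\lambda_0)$ number of independent responses. For $|u|\le1$, the compound Poisson formula gives
$$\log\mathbb Ee^{u\lambda_0E_{ik}}\le\lambda_0\big(e^{uM_{ik}+u^2/2}-1-uM_{ik}\big)\le3\lambda_0u^2 .$$
We used that $|uM_{ik}+u^2/2|\le3|u|/2$, and that $e^x\le1+x+x^2$ for $x\le3/2$.

We may rescale $W\ne0$ so that the right-hand side of (3) equals $\sigma^2$. Then $\|W\|_F\le\sigma$ and $\|W\|_\infty\le1$. Taking $u=\pm W_{ik}/6$ and summing over the entries, we get
$$\log\mathbb Ee^{\pm\lambda_0\langle E,W\rangle/6}\le\lambda_0\sigma^2/12 .$$
By Markov's inequality, $\mathbb P(|\langle E,W\rangle|>\sigma^2)\le2e^{-\lambda_0\sigma^2/12}=\delta/(K^2nd)$. ∎

**Proof of Lemma A.2.** Fix a tested direction $v$, and let $z_i^*=\langle M_i-M_{i^*},v\rangle/(2r(v))$. Since $v$ is nonnegative, $z_i^*$ is nondecreasing in $i$, and $\langle M_{i^*},v\rangle$ is the median of the numbers $\langle M_i,v\rangle$, $i\in P$.

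On $\xi$, each $\langle Y_i,v\rangle$ is within $r(v)$ of $\langle M_i,v\rangle$. The two medians are then also within $r(v)$ of each other, so $|z_i-z_i^*|\le1$.

Thus $z_i>1$ implies $z_i^*>0$, hence $i>i^*$. Likewise $z_i<-1$ implies $i<i^*$. This proves the first property and shows that $i^*\in U$. Each condition $|z_i^*|\le2$ defines an interval of $P$, so their intersection $H$ is an interval. The remaining claims follow from
$$|z_i|\le1\ \Rightarrow\ |z_i^*|\le2\ \Rightarrow\ |z_i|\le3\ \Rightarrow\ |z_i^*|\le4 .\qquad∎$$

**Proof of Lemma A.3.** Fix a column $k$. By (4), the sequence $(\mu_{bk})_{b\in\mathbb Z}$ is nondecreasing from $0$ to $1$. For $i,j\in P_b$ and $m\ge1$, we also have
$$|M_{ik}-M_{jk}|\le\mu_{b+1,k}-\mu_{b-1,k}\le\Delta_{bk}(m)\le\mu_{b+m,k}-\mu_{b-m,k}.$$
When the last expression is summed over $b$, each increment of the sequence is counted at most $2m$ times. Hence
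$$\sum_{b=1}^B\Delta_{bk}(m)\le2m . \tag{5}$$

Each group has more than $p/2$ elements. The coefficient matrix of $\widehat\Delta_{bk}(m)-\Delta_{bk}(m)$ therefore satisfies $\|W\|_F^2\le4/(mp)$ and $\|W\|_\infty\le2/(mp)$. For $m\in\mathcal D_p$ we have $mp\ge\sigma^2$, so (3) bounds this difference by $2\sigma/\sqrt{mp}$ in absolute value. This proves the first claim. It also gives
$$w_{bk}\le\eta_{bk}\le\Delta_{bk}(m)+\frac{4\sigma}{\sqrt{mp}}\qquad(m\in\mathcal D_p). \tag{6}$$

Let $h_0=1\wedge(\sigma^2/n)^{1/3}$. We claim that, for $h_0<h<1$,
$$\#\{b:w_{bk}>h\}\le\frac{512\,\sigma^2}{ph^3}. \tag{7}$$
If $h\ge\sigma/\sqrt p$, the set is empty. Otherwise, let $m$ be the power of two with $64\le mph^2/\sigma^2<128$. Then $m\ge1$, $mp\ge\sigma^2$ and $m\le64\sigma^2/h^3\le64n$, so $m\in\mathcal D_p$. By (6), $w_{bk}>h$ forces $\Delta_{bk}(m)>h/2$. By (5), this happens for at most $4m/h$ indices $b$, which proves (7).

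Since $w_{bk}\le1$ and $pB\le2n$, integrating (7) gives
$$p\sum_bw_{bk}^2\le2nh_0^2+\int_{h_0}^1\frac{1024\,\sigma^2}{h^2}\,dh\le1026\,nh_0^2 .$$
Indeed, the integral vanishes if $h_0=1$, and $\sigma^2/h_0=nh_0^2$ otherwise. Summing over $k$ and using the Cauchy–Schwarz inequality, we obtain
$$\sum_bp\,r(w_b)\le\sigma\sqrt{pB}\,\Big(p\sum_b\|w_b\|_2^2\Big)^{1/2}+pB\sigma^2\le46\big(n\sigma\sqrt d\,h_0+n\sigma^2\big).$$
By (1), the last parenthesis equals $\rho_{\rm perm}(n,d,\sigma^{-2})$. ∎

## Appendix C. Proof of Proposition A.4

Let $Q_0$ be the initial value of $Q$. We split the questions into those outside $Q_0$, those discarded in some round, and those left at the end.

**Step 1: the questions outside $Q_0$.** Let $i\in H$. For $k\notin Q_0$, Lemma A.3 gives $|M_{ik}-M_{i^*k}|\le\eta_k=w_k$. All coordinates of $M_i-M_{i^*}$ have the same sign, so
$$\sum_{k\notin Q_0}(M_{ik}-M_{i^*k})^2\le\sum_{k=1}^dw_k|M_{ik}-M_{i^*k}|=|\langle M_i-M_{i^*},w\rangle|\le4r(w).$$
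Summing over $i\in H$, we get
$$\mathrm{SN}(H,[d]\setminus Q_0)\le4p\,r(w). \tag{8}$$

**Step 2: control of the covariances.** Fix a round, with the sets $V,Q$ of Step 3(b) of the algorithm, and let $q=|Q|$. Define
$$s=\sum_{l\in Q}a_l,\qquad c_k=\langle a_k,s\rangle\quad(k\in Q).$$
We show that $|\hat c_k-c_k|\le\tau$.

As the round takes place, we have $q>\sigma^2$. Every $k\in Q$ satisfies $w_k=\sigma/\sqrt p<\eta_k\le1$. Consequently,
$$r(\mathbf 1_Q)=\sigma\sqrt q,\qquad\sigma\le\sqrt p,\qquad\sigma^2\sqrt{pq}\le p\,\sigma\|w\|_2\le p\,r(w). \tag{9}$$

The directions $e_k$ and $\mathbf 1_Q$ have already been tested. For $i\in V$, Lemma A.2 thus gives
$$|M_{ik}-M_{i^*k}|\le1\wedge8(\sigma\vee\sigma^2)\le8\sigma,\qquad|\langle M_i-M_{i^*},\mathbf 1_Q\rangle|\le8\sigma\sqrt q .$$
On $\xi$, the second bound implies $|\langle Y'_i-M_{i^*},\mathbf 1_Q\rangle|\le9\sigma\sqrt q$. Centering a vector does not increase its Euclidean norm, and at most doubles its sup norm. Since $|V|\le p$, it follows that
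$$\|a_k\|_2\le8\sigma\sqrt p,\qquad\|s\|_2\le8\sigma\sqrt{pq},\qquad\|\hat s\|_2\le9\sigma\sqrt{pq},\qquad\|\hat s\|_\infty\le18\sigma\sqrt q . \tag{10}$$

Both $\hat s$ and $a_k$ sum to zero, so
$$\hat c_k=\langle\hat s,a_k\rangle+\langle E'',\hat s\,e_k^T\rangle=c_k+\langle E',a_k\mathbf 1_Q^T\rangle+\langle E'',\hat s\,e_k^T\rangle .$$
The event $\xi$ covers both noise terms. Using (3), (10) and $\|a_k\|_\infty\le1$, and then (9), we find
$$|\hat c_k-c_k|\le\big(8\sigma^2\sqrt{pq}\vee\sigma^2\big)+\big(9\sigma^2\sqrt{pq}\vee18\sigma^3\sqrt q\big)\le26\,\sigma^2\sqrt{pq}\le\tau .$$

**Step 3: each round halves $Q$.** By Proposition 4.1, all the $c_k$ are nonnegative. By (10) and the inequality $\tau\ge128p\sigma^2$,
$$\sum_{k\in Q}c_k=\|s\|_2^2\le64\sigma^2pq\le\frac{\tau q}2 .$$
A retained question has $\hat c_k>2\tau$, hence $c_k>\tau$. So at most $q/2$ questions are retained.

**Step 4: the discarded questions.** Let $D\subset Q$ be the set discarded in this round. For $k\in D$, nonnegativity of the scalar products gives
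$$\sum_{l\in D}\langle a_k,a_l\rangle\le c_k\le\hat c_k+\tau\le3\tau .$$
Apply Proposition 4.1 to the columns $(a_k)_{k\in D}$. As $H\subset V$, we obtain
$$\mathrm{SN}(H,D)\le\mathrm{SN}(V,D)\le6S\tau=768\,S\,p\,r(w). \tag{11}$$

**Step 5: conclusion.** Since $d2^{-J}<1$, Step 3 shows that $Q$ is empty if all $J$ rounds take place. In every case, the final set $Q$ therefore has at most $\sigma^2$ elements. It contributes $\mathrm{SN}(H,Q)\le p\sigma^2\le p\,r(w)$. Adding (8) and at most $J$ terms of the form (11) gives
$$\mathrm{SN}(H,[d])\le(5+768\,SJ)\,p\,r(w)\le773\,SJ\,p\,r(w).\qquad∎$$

## Appendix D. Proof of the minimax lower bound

We take standard Gaussian noise. The prior is a variant of the block prior of [8, 9]. We give it independent coordinates, so that Assouad's method applies in place of Fano's inequality.

**Step 1: construction of the prior.** Let $p\in[2,n]$ be even, and put $B=\lfloor n/p\rfloor$. Let $h>0$ and $\theta\in(0,1]$ satisfy
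$$2Bh\le1,\qquad2\lambda h^2\le1,\qquad\lambda d\,\theta^2h^2=\tfrac1{100}, \tag{12}$$
$$\text{either }\theta=1,\quad\text{or}\quad p\lambda h^2\le1\ \text{ and }\ \theta d\ge32 . \tag{13}$$

Form $B$ groups of $p$ rows, and divide each group into pairs. This gives at least $n/4$ pairs. In each pair, an independent fair coin declares one row high and the other low. For each group $b$, independently draw a set $Q_b$ that contains each column independently with probability $\theta$. For a row $i$ of group $b$, set
$$M_{ik}=2(b-1)h+h\,\mathbf 1\{i\text{ is high and }k\in Q_b\}.$$
Any leftover rows are constant and equal to $1$.

The *type* of a row consists of its group and its status, high or low. Leftover rows form one last type. A permutation $\pi^*$ that sorts by type makes $M$ isotonic.

Suppose that $\hat\pi$ inverts a pair of group $b$. Then one row of this pair occupies a position that $\pi^*$ assigns to another type. That row contributes at least $h^2|Q_b|$ to the loss.

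**Step 2: reduction to one pair.** Fix a pair in group $b$, and condition on all the other coins. Let $\mathbb P_1,\mathbb P_2$ be the laws of the data for the two values of its coin. Let $\mathbb P_0$ be the law when both of its rows are low. The data outside group $b$ are independent of those inside, and have the same law in all three cases. Inside the group, the columns are independent and identically distributed.

In one column, take as reference the law under which the whole group is low. Let $L$ be the likelihood ratio for raising one entry by $h$. This entry is observed a $\mathrm{Poisson}(\lambda)$ number of times, so
$$\mathbb EL=1,\qquad\mathbb EL^2=\exp\big(\lambda(e^{h^2}-1)\big)\le e^{2\lambda h^2}\le1+4\lambda h^2 .$$

Under $\mathbb P_0$ and $\mathbb P_1$, the column has respective densities $1-\theta+\theta F$ and $1-\theta+\theta FL$. Here $F$ is a product of $p/2-1$ further independent copies of $L$. The $\chi^2$ divergence for one column is therefore
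$$\theta^2\,\mathbb E\Big[\frac{F^2}{1-\theta+\theta F}\Big]\,\mathbb E(L-1)^2\le16\,\theta^2\lambda h^2 .$$
Indeed, the first expectation equals $1$ if $\theta=1$. Otherwise its denominator is at least $1\wedge F$, so it is at most $\mathbb E(F+F^2)\le1+e^{p\lambda h^2}\le4$.

Taking the product over the $d$ columns gives $\chi^2(\mathbb P_1\|\mathbb P_0)\le e^{0.16}-1\le1/4$, and the same holds for $\mathbb P_2$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we get $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le1/2$. Any estimator thus inverts the pair with probability at least $1/4$.

By Chebyshev's inequality and (13), $\mathbb P(|Q_b|<\theta d/2)\le4(1-\theta)/(\theta d)\le1/8$. Summing over the pairs, we obtain
$$\mathcal R^*_{\rm perm}\ge\frac n4\Big(\frac14-\frac18\Big)\frac{h^2\theta d}2=\frac{nh}{640}\sqrt{\frac d\lambda}. \tag{14}$$

**Step 3: choice of the parameters.** First take $\theta=1$, $p=2\lfloor n/2\rfloor$ and $h=h_1:=1/(10\sqrt{\lambda d})$. Then $B=1$, and (12) holds because $\lambda d\ge1$. Hence (14) gives $\mathcal R^*_{\rm perm}\ge cn/\lambda$.

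Next let $g=1\wedge(n\lambda)^{-1/3}$ and $h=g/1000$. By (1), it remains to prove the bound $\mathcal R^*_{\rm perm}\ge nh\sqrt{d/\lambda}/640$ for this $h$. If $h\le h_1$, it follows from the first choice.

Otherwise, take $\theta=h_1/h$ and $p=2\lceil ng/4\rceil\le n$. Since $\lambda\le8n^2$, we have $ng\ge1/2$, so $ng/2\le p\le5ng$. It follows that
$$2Bh\le\frac{4h}g\le1,\qquad2\lambda h^2\le p\lambda h^2\le5\cdot10^{-6},\qquad\theta d=\frac{\sqrt d}{10h\sqrt\lambda}\ge32 .$$
Thus (12) and (13) hold, and (14) completes the proof. ∎

## Appendix E. Proof of Proposition 4.1

Let $\nu$ be the number of rows. The columns are centered and nondecreasing, so
$$\langle a_k,a_l\rangle=\frac1{2\nu}\sum_{i,j}(A_{ik}-A_{jk})(A_{il}-A_{jl})\ge0 .$$

Put $g_j=\sqrt{j\wedge(\nu-j)}$ for $0\le j\le\nu$, and define $u\in\mathbb R^\nu$ by $u_i=g_{i-1}-g_i$. Since $\nu\le2^S$,
$$\|u\|_2^2=2\sum_{1\le j\le\nu/2}(\sqrt j-\sqrt{j-1})^2\le2\sum_{1\le j\le\nu/2}\frac1j\le2S .$$

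Let $f_j$ be the centered version of the step vector $(\mathbf 1\{i>j\})_{i\in[\nu]}$. It satisfies $\|f_j\|_2^2=j(\nu-j)/\nu\le g_j^2$. A centered nondecreasing vector $x$ equals $\sum_{j=1}^{\nu-1}(x_{j+1}-x_j)f_j$, with nonnegative coefficients. The triangle inequality and a summation by parts give
$$\|x\|_2\le\sum_{j=1}^{\nu-1}(x_{j+1}-x_j)g_j=\langle x,u\rangle .$$

Applying this to each column of $A$, we obtain
$$\|A\|_F^2\le\|A^Tu\|_2^2\le2S\,\|A^TA\|_{\rm op}\le2S\max_k\sum_l\langle a_k,a_l\rangle .$$
The last inequality holds because every eigenvalue of a matrix is at most its largest absolute row sum in modulus. ∎
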